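# Optimal Rates under $L_p$ Source Conditions in Covariate Shift Adaptation for the Misspecified Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates in kernel regression are usually derived from a source condition $f=L^\gamma\mu$ with square integrable $\mu$. This treats a function with a single jump as if it were rough everywhere. We determine the minimax rate when $\mu\in L_p$, $1<p\le2$, for general kernels under the usual bounds on the effective dimension, and under covariate shift with a bounded density ratio. The rate is a sum of three explicit terms, two matched up to constants and one up to a logarithm. A convex penalized least squares method attains it. For $p<2$, in an explicit range of the exponents, all methods that are linear in the outputs are polynomially slower. Unlabeled target points can change the rate, and we find how many are needed. For the discontinuous test problem of Myleiko, Solodky and Semenov, a thresholded form of their Nyström estimator has excess risk $O((\log n/n)^{3/4})$, whereas $L_2$ source conditions give no better than $n^{-1/2}$.

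## 1. Introduction

This paper asks how fast a kernel method can learn a function that lies outside the reproducing kernel Hilbert space (RKHS) because of localized singularities.

Myleiko, Solodky and Semenov [1] analyse Nyström subsampling under covariate shift in the misspecified case. They test it on a function with one jump and observe that the error is concentrated near the jump. Their theory cannot profit from this, since the source condition measures smoothness in $L_2$. The same holds for the optimal rates of spectral regularization [2, 3, 4], their Nyström versions [5, 6, 7], and their extensions to covariate shift [8, 9]. In the example of [1], the admissible smoothness exponent doubles as the integrability of the source element is relaxed from $L_2$ towards $L_1$.

On Euclidean domains it is classical that nonlinear estimators can exploit $L_p$ smoothness with $p<2$, while linear ones cannot [10, 11, 12]. This theory and its heat kernel extensions [13] use spatial localization, which a general kernel need not have. For fixed designs on graphs there are bounds for frame thresholding [14], and for $\ell_1$ penalties under eigenvector incoherence [15]. Coefficient regularization and $L_p$ mixtures of features are studied in [16, 17]. We are not aware of matching upper and lower bounds for $L_p$ source conditions with a general kernel and an unknown marginal distribution.

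We prove such bounds with no geometric assumption. Let the effective dimension and its uniform version grow at most like $t^{-a}$ and $t^{-\alpha}$, and put
$$\eta=\frac2p-1,\qquad \nu=2\gamma-\alpha\eta .$$
With $n$ labeled source points and $m\ge n$ unlabeled target points, the minimax excess risk is of order $R_1+R_2+R_3$, up to a logarithm in $R_2$, where
$$R_1=n^{-\frac{\nu+a\eta}{\nu+a\eta+a}},\qquad R_2=n^{-\frac{\nu}{\alpha}},\qquad
R_3=\begin{cases}\dfrac1n\Big(\dfrac{n}{m^{1-\eta}}\Big)^{\frac{a}{2\gamma-\alpha+a}},&2\gamma>\alpha,\\[2mm] 0,&2\gamma\le\alpha.\end{cases}\tag{1.1}$$
For $p=2$, the term $R_1$ is the classical rate and $R_3$ is negligible. For $a=\alpha$, the term $R_1$ does not depend on $p$. The term $R_2$ corresponds to the noiseless recovery rate known for Besov classes [18]. The term $R_3$ shows that unlabeled data can be necessary even when the density ratio is known.

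We borrow two devices. Treating a low-dimensional component separately and bounding the rest by duality comes from [15, 19]. Splitting coefficients at the noise level comes from [11].

Section 2 describes the setting and the method, and Section 3 collects assumptions and lemmas. Sections 4 and 5 contain the upper and lower bounds. Section 6 treats pointwise concentrated errors and the example of [1]. The longer proofs are in the appendices.

## 2. Problem Settings

We observe i.i.d. pairs $(x_i,y_i)$, $i\le n$, from $\rho(y|x)\rho_S(x)$. Independently, we observe i.i.d. inputs $X_T=(x'_1,\dots,x'_m)$ from $\rho_T$. We assume that $d\rho_T=\beta\,d\rho_S$ with $\beta\le b_0$, and that the values $\beta(x_i)$ are given. The convention $m\ge n$ affects only constants, because rejection sampling turns half of the source inputs into about $n/(2b_0)$ target inputs.

Let $f_*$ be the regression function and $\|\cdot\|$ the norm of $L_2(\rho_T)$. The excess risk of an estimator $f$ is $\|f-f_*\|^2$.

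Let $K$ be a bounded continuous kernel on $X\subset\mathbb R^d$ with RKHS $\mathcal H$, and write $K_x=K(\cdot,x)$. For the inclusion $J_T:\mathcal H\to L_2(\rho_T)$ put $T=J_T^*J_T$ and $L=J_TJ_T^*$. On $\mathbb R^m$ we use the norms $|u|_s=(m^{-1}\sum_i|u_i|^s)^{1/s}$, and $s'$ denotes the conjugate exponent. With $Sh=(h(x'_i))_{i\le m}$, set
$$S^*u=\frac1m\sum_{i=1}^m u_iK_{x'_i},\qquad \hat T=S^*S,\qquad \tilde T=\frac1n\sum_{i=1}^n\beta(x_i)K_{x_i}\otimes K_{x_i}.$$
The corresponding seminorms are $\|h\|_{X_T}=|Sh|_2$ and $\|h\|_{X_S}^2=\frac1n\sum_i\beta(x_i)h(x_i)^2$.

**Effective dimension.** For $t>0$ let
$$\mathcal N(t)=\operatorname{trace}\,T(T+t)^{-1},\qquad \mathcal N_\infty(t)=\sup_x\|(T+t)^{-1/2}K_x\|_{\mathcal H}^2 .$$

**Source condition.** The integral $J_T^*\mu=\int\mu(x)K_x\,d\rho_T(x)$ exists for every integrable $\mu$. For $0<\gamma<1$ we therefore define, by the usual formula for fractional powers,
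$$L^\gamma\mu=c_\gamma\int_0^\infty t^{\gamma-1}J_T(T+t)^{-1}J_T^*\mu\,dt,\qquad c_\gamma=\frac{\sin\pi\gamma}{\pi}.\tag{2.1}$$
In terms of the eigenpairs $(t_i,\phi_i)$ of $L$, this is $\sum_i t_i^\gamma\big(\int\mu\phi_i\,d\rho_T\big)\phi_i$.

**The method.** Fix $\lambda\in(0,1]$, an integer $N\ge0$ and an exponent $s\in(1,2]$. Put $\lambda_j=2^{-j}\lambda$, and let $P_j$ be the spectral projection of $\hat T$ for $[\lambda_j,\infty)$. The space $P_0\mathcal H$ is spanned by the Nyström approximations of the leading eigenfunctions. For $1\le j\le N$ and $0\le l\le\lceil\log m\rceil$ let
$$\psi_{jl}(t)=\frac1t\Big(\frac t{\lambda_j}-\frac32\Big)^l\,\mathbf 1_{[\lambda_j,2\lambda_j)}(t).$$
We consider functions
$$f=g+\sum_{j,l}\psi_{jl}(\hat T)S^*u_{jl},\qquad g\in P_0\mathcal H,\quad u_{jl}\in\mathbb R^m.\tag{2.2}$$
The second component is a combination of spectrally filtered kernel sections centred at the target points. The estimator $\hat f$ is given by a minimizer of
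$$\frac1n\sum_{i=1}^n\beta(x_i)\big(y_i-f(x_i)\big)^2+\operatorname{pen}(u),\qquad \operatorname{pen}(u)=\sum_{j,l}w_j|u_{jl}|_s,\tag{2.3}$$
with the weights $w_j$ from (3.5) below. This is a convex problem with $O(m(N+1)\log m)$ unknowns.

## 3. Auxiliary statements and assumptions

**Assumption 3.1.** For some $0<\gamma<1$ and $1<p\le2$ we have $f_*=L^\gamma\mu$ with $\|\mu\|_{L_p(\rho_T)}\le1$.

**Assumption 3.2.** For some $A\ge2$ and $0<a\le\alpha\le1$ we have $K(x,x)\le A$ and
$$\mathcal N(t)\le At^{-a},\qquad \mathcal N_\infty(t)\le At^{-\alpha},\qquad t>0.$$
Moreover, $\nu=2\gamma-\alpha\eta>0$.

Every bounded kernel satisfies these two bounds with $a=\alpha=1$. The kernel source condition of [1] with $\zeta(t)=t^r$, $r<1/2$, implies them with $a=\alpha=1-2r$.

**Assumption 3.3.** The noise $\varepsilon=y-f_*(x)$ satisfies $\mathbb E[e^{u\varepsilon}\mid x]\le e^{u^2/2}$ for all real $u$.

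This covers outputs with $|y|\le1$. Below, $C$ and $c$ are positive constants that depend only on $A,b_0,a,\alpha,\gamma,p$. The constants $C_0,C_1,C_2\ge1$ depend only on $A,b_0$ and are chosen large enough. In the upper bounds, $\delta\in(0,1)$ and $n$ is sufficiently large.

We use the following form of the operator Bernstein inequality [20]. Let $v_1,\dots,v_M$ be i.i.d. in a separable Hilbert space, with $\|v_1\|^2\le D$, $D\ge1$ and $\|\mathbb E\,v_1\otimes v_1\|\le1$. Then the average of the $v_i\otimes v_i$ is within $1/2$ of its mean in operator norm, except with probability $CDe^{-cM/D}$, where $C,c$ are absolute. Taking $v=(T+t_0)^{-1/2}K_x$, multiplied by $\sqrt{\beta(x)}$ for source points, gives the next lemma.

**Lemma 3.4.** *Let $n^{-1/\alpha}\le t_0\le1$, and let $W$ be an operator of the form $\hat T$ or $\tilde T$ built from at least $C_0t_0^{-\alpha}\log n$ points. With probability at least $1-\frac1{3n}$,*
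$$\tfrac12(T+t)\preceq W+t\preceq\tfrac32(T+t)\qquad\text{for all }t\ge t_0.\tag{3.1}$$

Put $\lambda_*=(C_0n^{-1}\log n)^{1/\alpha}$. We always require $\lambda_N\ge4\lambda_*$. Let $\Omega_T$ be the event that $\hat T$ satisfies (3.1) with $t_0=\lambda_*$, and let $\Omega$ be the event that both $\hat T$ and $\tilde T$ do.

**Lemma 3.5.** *On $\Omega$ we have $\operatorname{rank}P_j\le3A\lambda_j^{-a}$ for $j\le N$, and every $h\in P_N\mathcal H$ satisfies*
$$\|h\|^2\le3\|h\|_{X_T}^2,\qquad \tfrac16\|h\|_{X_T}^2\le\|h\|_{X_S}^2\le4\|h\|_{X_T}^2.\tag{3.2}$$

For a function $v$ we write $\bar v=(v(x'_i))_{i\le m}$.

**Lemma 3.6.** *For any probability measure $\rho_T$, any $q\in(1,2]$, $v\in L_q(\rho_T)$ and $t>0$,*
$$\|(T+t)^{-1/2}J_T^*v\|_{\mathcal H}\le2\,\mathcal N_\infty(t)^{1/q-1/2}\|v\|_{L_q},\tag{3.3}$$
$$\mathbb E\|(T+t)^{-1/2}(J_T^*v-S^*\bar v)\|_{\mathcal H}\le3\,\mathcal N_\infty(t)^{1/2}m^{-1/q'}\|v\|_{L_q}.\tag{3.4}$$

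By (3.3) and $\nu>0$, the integral (2.1) converges in $L_2(\rho_T)$ at zero. It converges at infinity because $\gamma<1$. The next lemma transfers the source condition to the empirical operator.

**Lemma 3.7.** *There is $g^0\in P_0\mathcal H$, independent of the labeled sample, such that $f^1=g^0+(P_N-P_0)\hat T^{\gamma-1}S^*\bar\mu$ satisfies*
$$\mathbb E\big[\mathbf 1_{\Omega_T}\|f_*-f^1\|\big]\le C\Big(\lambda_N^{\nu/2}+m^{-1/p'}\sum_{j=0}^N\lambda_j^{\gamma-\alpha/2}\Big).$$

The weights in (2.3) are
$$w_j=\frac{C_1\sqrt{s'}}{\delta}\,j^2\,\tau_j^{1-2/s'}D_j^{1/s'},\qquad\text{where}\quad \tau_j^2=\frac{\lambda_j^{-\alpha}}n,\quad D_j=\frac{\lambda_j^{-a}}n.\tag{3.5}$$

**Lemma 3.8.** *Let $\xi=\frac1n\sum_i\beta(x_i)\varepsilon_iK_{x_i}$. Conditionally on any inputs in $\Omega$, with probability at least $1-\delta/4$, every $f$ of the form (2.2) satisfies*
$$2\langle\xi,f\rangle_{\mathcal H}\le C\sqrt{D_0/\delta}\;\|f\|_{X_T}+\operatorname{pen}(u).$$

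Lemmas 3.5–3.8 are proved in Appendix A.

## 4. Accuracy estimate of the method

**Proposition 4.1.** *Let Assumptions 3.1–3.3 hold, and let $s'\ge\max\{p',4/\nu\}$. With probability at least $1-\delta-1/n$,*
$$\|\hat f-f_*\|^2\le\frac{C\sqrt{s'}}{\delta^3}\Bigg[\frac{\lambda^{-a}}n+\big(\lambda^\nu n^{-\eta}\big)^{p/2}+\lambda_N^\nu+m^{\eta-1}\Big(\sum_{j=0}^N\lambda_j^{\gamma-\alpha/2}\Big)^2\Bigg].\tag{4.1}$$

The proof is given in Appendix B. To balance the terms, put
$$\lambda'=n^{-\frac1{\nu+a\eta+a}},\qquad \lambda''=\Big(\frac{m^{1-\eta}}n\Big)^{\frac1{2\gamma-\alpha+a}},$$
with $\lambda''=\infty$ if $2\gamma\le\alpha$. Then $R_1=(\lambda')^{-a}/n$ and $R_3=(\lambda'')^{-a}/n$.

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold. Take $s'=\max\{p',4/\nu\}$, $\lambda=\max\{4\lambda_*,\min\{\lambda',\lambda''\}\}$ and the largest admissible $N$. With probability at least $1-\delta-1/n$,*
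$$\|\hat f-f_*\|^2\le C\delta^{-3}\big(R_1+R_2\log^{2+\nu/\alpha}n+R_3\big).$$

*Proof.* The first term in (4.1) is at most $R_1+R_3$. The third is at most $(8\lambda_*)^\nu\le CR_2\log^{\nu/\alpha}n$.

If $\lambda\le\lambda'$, the second term does not exceed the first. Otherwise $\lambda=4\lambda_*$, and we bound it by $\lambda^\nu+1/n$, using $\eta p/2=1-p/2$.

For the fourth term, note that $m^{-1}\le t^\alpha$ for $t\ge\lambda_*$, so that $m^{\eta-1}t^{2\gamma-\alpha}\le t^\nu$. If $2\gamma\le\alpha$, the term is therefore at most $(N+1)^2\lambda_N^\nu$, and $N\le C\log n$. If $2\gamma>\alpha$, it is at most $Cm^{\eta-1}\lambda^{2\gamma-\alpha}$. This is bounded by $C\lambda^{-a}/n$ when $\lambda\le\lambda''$, and by $C\lambda_*^\nu$ otherwise. ∎

**Remark 1.** The choice $s'=\log n$ is admissible for every $(\gamma,p)$ once $n$ is large, and it costs a factor $\sqrt{\log n}$. The method then depends on the smoothness only through $\lambda$, as Tikhonov regularization does.

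## 5. Optimality of the estimate

### 5.1. Main result

The following bound holds for all estimators, including those that know the kernel and the exponents. The worst case is taken over kernels as well as distributions.

**Theorem 5.1.** *For all $m\ge n\ge1$ and every estimator $f_{\mathbf z}$ there is a problem satisfying Assumptions 3.1–3.3, with $\rho_S=\rho_T$ and standard Gaussian noise, for which*
$$\|f_{\mathbf z}-f_*\|^2\ge c\,(R_1+R_2+R_3)$$
*with probability at least $1/14$.*

*Proof.* It suffices to treat each term separately. One family of problems serves for all three.

For $\lambda\in(0,1]$ put $k=\lfloor\lambda^{-a}\rfloor$ and $\pi_0=\lambda^\alpha/2$. Let $X\subset\mathbb R^k$ consist of the origin, the basis vectors $e_i$, and the points $v_\omega=\omega/\sqrt k$ with $\omega\in\{-1,1\}^k$. Since $X$ is finite, it can be relabeled as a subset of the line. Let $K(x,x')=\lambda^{1-\alpha}\langle x,x'\rangle$.

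The marginal distribution gives mass $\pi_0$ to each $e_i$, mass $\pi_1\in[0,\pi_0]$ to one point $v_\omega$, and the remaining mass to the origin. The $k$ eigenvalues of $T$ lie in $[\lambda/2,\lambda]$. Hence
$$\mathcal N(t)\le\frac{k\lambda}{\lambda+t}\le t^{-a},\qquad \mathcal N_\infty(t)\le\frac{2\lambda^{1-\alpha}}{\lambda+t}\le2t^{-\alpha}.$$

We first recall Assouad's argument. Let $\pi_1=0$, $f_*(0)=0$ and $f_*(e_i)=\epsilon\omega_i$, where $\omega$ is uniformly distributed and $n\pi_0\epsilon^2\le1/4$. Changing one sign changes the law of the data by at most $2n\pi_0\epsilon^2\le1/2$ in Kullback–Leibler divergence, and so by at most $1/2$ in total variation. Each sign is therefore misjudged with probability at least $1/4$. With probability at least $1/7$, at least $k/8$ signs are wrong, and then
$$\pi_0\sum_{i=1}^k\big(f_{\mathbf z}(e_i)-\epsilon\omega_i\big)^2\ge\frac{k\pi_0\epsilon^2}8.\tag{5.1}$$

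*The term $R_1$.* Take $\lambda=\lambda'$, $\pi_1=0$ and $\mu=\kappa(k\pi_0)^{-1/p}\sum_i\omega_i\mathbf 1_{\{e_i\}}$ with a constant $\kappa\le1$. Then $f_*=(\lambda/2)^\gamma\mu$ and
$$n\pi_0\epsilon^2\asymp\kappa^2n\lambda^{\nu+a\eta+a}=\kappa^2.$$
For small $\kappa$, (5.1) gives an error of order $k/n\asymp R_1$.

*The term $R_2$.* Take $\lambda=n^{-1/\alpha}$, $\pi_1=0$ and $\mu=\pm\pi_0^{-1/p}\mathbf 1_{\{e_1\}}$. Then $\|f_*\|^2\asymp\lambda^\nu=R_2$. With probability at least $1/2$ no labeled input equals $e_1$, and the data then carry no information on the sign. For one of the signs, the squared error is at least $\|f_*\|^2$ with probability at least $1/4$.

*The term $R_3$.* Let $2\gamma>\alpha$ and $\lambda=\lambda''$, so that $R_3=\lambda^{-a}/n=m^{\eta-1}\lambda^{2\gamma-\alpha}$. If $\lambda^{-a}<2$, then $R_3\le2R_1$. If $\lambda^\alpha<1/m$, then $R_3\le m^{-\nu/\alpha}\le R_2$.

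In the remaining case take $\pi_1=1/(28m)\le\pi_0$ and $\mu=\kappa\pi_1^{-1/p}\mathbf 1_{\{v_\omega\}}$. Then
$$L\mu=\kappa\lambda^{1-\alpha}\pi_1^{1/p'}\langle v_\omega,\cdot\rangle$$
is an eigenfunction of $L$ with eigenvalue $\Lambda=\lambda^{1-\alpha}(\pi_0+\pi_1)\asymp\lambda$, and $f_*=\Lambda^{\gamma-1}L\mu$. Thus $f_*(0)=0$ and $f_*(e_i)=\epsilon\omega_i$, where
$$n\pi_0\epsilon^2\asymp\kappa^2n\,m^{\eta-1}\lambda^{2\gamma-\alpha+a}=\kappa^2 .$$
Neither $X$ nor $K$ depends on $\omega$. Moving the mass $\pi_1$ to the origin changes the joint law of both samples by at most $(n+m)\pi_1\le1/14$ in total variation. Hence, for small $\kappa$, (5.1) holds with probability at least $1/14$, and it gives an error of order $k/n\asymp R_3$. ∎

The second construction also shows that uniform consistency is impossible when $\nu\le0$.

**Corollary 5.2.** *Let $a=\alpha$, as under the kernel source condition of [1], and let $\eta<\frac{4\gamma^2}{\alpha(2\gamma+\alpha)}$. The rate $n^{-2\gamma/(2\gamma+\alpha)}$, which is optimal for $\mu\in L_2$, is attainable uniformly under Assumptions 3.1–3.3 if and only if*
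$$m\gtrsim n^{\frac{p'}2\cdot\frac{\alpha}{2\gamma+\alpha}}.\tag{5.2}$$

*Proof.* The stated rate is $R_1$, and the condition on $\eta$ makes $R_2$ polynomially smaller. For $2\gamma>\alpha$, (5.2) is equivalent to $R_3\lesssim R_1$. For $2\gamma\le\alpha$, we have $R_3=0$, and the condition on $\eta$ makes the exponent in (5.2) less than one. ∎

The exponent in (5.2) tends to infinity as $p\to1$. Thus the required number of unlabeled points can be an arbitrarily large power of $n$.

### 5.2. Linear methods

Call an estimator *linear* if it has the form $\sum_jy_j\Phi_j$, where the functions $\Phi_j$ depend only on the kernel, the inputs, the weights and independent randomness. This includes all weighted spectral algorithms and their Nyström versions, with parameters and centres chosen without the outputs.

**Theorem 5.3.** *For every linear estimator there is a problem satisfying Assumptions 3.1–3.3 on which its excess risk is at least $c\,n^{-\nu/(\nu+a)}$ with probability at least $1/48$.*

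*Proof.* Use the same model with $\lambda=n^{-1/(\nu+a)}$, $\pi_1=0$ and $\mu=\pi_0^{-1/p}\mathbf 1_{\{e_i\}}$, where $i$ is uniformly distributed. Then $\|f_*\|^2\asymp\lambda^\nu\asymp k/n$.

Let $n_i$ be the number of labeled inputs equal to $e_i$, and let $b_i=\sum_{j:\,x_j=e_i}\Phi_j(e_i)$. With probability at least $1/2$ we have $\sum_in_i\le2nk\pi_0$. Condition on such inputs and on the $\Phi_j$.

If at least half of the $b_i$ are at most $1/2$, the squared bias is at least $\|f_*\|^2/4$ for these indices $i$. Otherwise, two applications of the Cauchy–Schwarz inequality show that the variance is at least
$$\pi_0\sum_{i:\,b_i>1/2}\frac{b_i^2}{n_i}\ge\frac k{32n}.$$
In both cases the conditional mean squared error is at least $ck/n$ for half of the indices.

The error $e$ is conditionally Gaussian, so $\mathbb E\|e\|^4\le3(\mathbb E\|e\|^2)^2$. By the Paley–Zygmund inequality, $\|e\|^2$ exceeds half its mean with conditional probability at least $1/12$. ∎

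**Remark 2.** If $p<2$ and $\nu+a>\alpha$, all three terms in (1.1) are polynomially smaller than $n^{-\nu/(\nu+a)}$, already for $m=n$. For $R_3$ this reduces to $(1-\eta)(\nu+a-\alpha)>0$. In particular, when $a=\alpha$, linear methods are polynomially suboptimal for every admissible $p<2$.

## 6. The case of a concentrated error

### 6.1. Thresholded Nyström subsampling

Let $f_t=(T+t)^{-1}J_T^*f_*$ and $r_t=f_*-f_t$. For a general kernel, Assumption 3.1 does not say that $r_t$ is small at most points. When it is, a simpler method works, and it also reaches exponents $p\le1$.

Take $\lambda=1$. Let $P$ be the orthogonal projection onto the span of the kernel sections at the first $\lceil C_0\lambda_N^{-\alpha}\log n\rceil$ target points. The Nyström estimator of [1] with these centres is
$$\hat f_t=(t+P\tilde TP)^{-1}P\,\frac1n\sum_{i=1}^n\beta(x_i)y_iK_{x_i}.$$
Let $\operatorname{soft}_\theta(z)=\operatorname{sign}(z)(|z|-\theta)_+$ and $\theta_j=C_2\tau_j\sqrt{\log n}$. In the spirit of [11, 12, 14], define
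$$\tilde f(x)=\hat f_1(x)+\sum_{j=1}^N\operatorname{soft}_{\theta_j}\big(\hat f_{\lambda_j}(x)-\hat f_{\lambda_{j-1}}(x)\big).$$

**Theorem 6.1.** *Let $f_*\in L_2(\rho_T)$, and assume the kernel bounds of Assumption 3.2 and Assumption 3.3. With probability at least $1-\delta-1/n$,*
$$\|\tilde f-f_*\|\le\frac C\delta\Big[n^{-1/2}+\sum_{j=0}^N\big\|\min\{|r_{\lambda_j}|,\theta_j\}\big\|+\sum_{j=0}^N2^{(j-N)\alpha/2}\|r_{\lambda_j}\|\Big].\tag{6.1}$$

The proof is given in Appendix C. Suppose that $\|r_t\|_{L_p}\le t^\gamma$ for some $p\in(0,2)$ with $\nu>0$. Then the terms of the first sum are at most $\min\{\theta_j,\lambda_j^{\gamma p/2}\theta_j^{1-p/2}\}$. This sequence decreases geometrically on both sides of its maximum, so the squared sum is $O((\log n/n)^{2\gamma/(2\gamma+\alpha)})$.

### 6.2. Illustration

In the experiment of [1], $\rho_T$ is uniform on $[0,1]$, $\beta(x)=2\sqrt x$, and
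$$K(x,y)=1+\tfrac12\big(|x|^{1/2}+|y|^{1/2}-|x-y|^{1/2}\big).$$
The function $f_*$ is a polynomial on each half of the interval and jumps at $1/2$.

Every $g\in\mathcal H$ satisfies $|g(x)-g(y)|\le|x-y|^{1/4}\|g\|_{\mathcal H}$. Averaging over an interval of length $h\le1$ gives $|g(x)|\le h^{-1/2}\|g\|+h^{1/4}\|g\|_{\mathcal H}$. With $h=t^{2/3}$ we obtain the kernel bounds of Assumption 3.2 for $a=\alpha=2/3$.

**Lemma 6.2.** *Let $d(x)$ be the distance from $x$ to $\{0,\frac12,1\}$. Then $|r_t(x)|\le C\min\{1,\,t\,d(x)^{-3/2}\}$.*

The proof is given in Appendix C. By this lemma, $\mu=c_\gamma\int_0^\infty t^{-\gamma-1}r_t\,dt$ satisfies $|\mu|\le Cd^{-3\gamma/2}$. Comparing coefficients in the eigenbasis gives $f_*=L^\gamma\mu$. Thus $\mu\in L_p$ whenever $\gamma<2/(3p)$.

For $p=2$ one cannot reach $\gamma=1/3$, because $\mathcal H=W_2^{3/4}$ and $f_*\notin W_2^{1/2}$. The excess risk bound of [1, Corollary 4.4] therefore stays above $n^{-2/5}$, and the optimal bounds under $L_2$ source conditions stay above $n^{-1/2}$.

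**Corollary 6.3.** *For this problem, under Assumption 3.3, the estimator $\tilde f$ with $O(n^{3/4}\log^3n)$ centres satisfies*
$$\|\tilde f-f_*\|^2\le C\delta^{-2}(\log n/n)^{3/4}$$
*with probability at least $1-\delta-1/n$.*

*Proof.* Choose $N$ so that $\lambda_N^{-2/3}\asymp n^{3/4}\log^2n$. By Lemma 6.2,
$$\big\|\min\{|r_{\lambda_j}|,\theta_j\}\big\|^2\le C\min\{\theta_j^2,\ \theta_j^{4/3}\lambda_j^{2/3}\}.$$
The right side is largest when $\lambda_j\asymp(\log n/n)^{3/8}$, where it is of order $(\log n/n)^{3/4}$. It decreases geometrically on both sides. Also $\|r_t\|\le Ct^{1/3}$, so the last sum in (6.1) is at most $C(N+1)\lambda_N^{1/3}\le Cn^{-3/8}$. ∎

The exponent $3/4$ equals $2\gamma/(2\gamma+\alpha)$ at $\gamma=1$, where Tikhonov regularization saturates. Up to a logarithm, the discontinuous function is learned at the rate that Tikhonov regularization guarantees for its smoothest targets.

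## 7. Conclusions

Theorems 4.2 and 5.1 extend the minimax theory of kernel regression from $L_2$ to $L_p$ source conditions, using only the standard capacity bounds. For $p<2$, the uniform effective dimension enters the leading term, linear methods can lose a power of $n$, and unlabeled target data can be necessary.

Three questions remain. Our bounds for $R_2$ differ by a logarithm. The lower bounds $R_2$ and $R_3$ place no uniform bound on $f_*$, so better rates may be possible for bounded outputs. Finally, the problem (2.3) has polynomial size, but we have not shown that its accuracy can be reached at subquadratic cost.

## A. Appendix. Proof of Auxiliary Statements

**Proof of Lemma 3.5.** For $h\in P_N\mathcal H$ we have $\lambda_*\|h\|_{\mathcal H}^2\le\frac14\|h\|_{X_T}^2$. By (3.1) at $t=\lambda_*$,
$$\tfrac23\hat T-\tfrac13\lambda_*\preceq T\preceq2\hat T+\lambda_*,\qquad \tfrac13\hat T-\tfrac23\lambda_*\preceq\tilde T\preceq3\hat T+2\lambda_*.$$
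This gives (3.2). It also gives $\|h\|^2\ge\frac12\lambda_j\|h\|_{\mathcal H}^2$ on $P_j\mathcal H$. By the min-max principle, $T$ has at least $\operatorname{rank}P_j$ eigenvalues that are at least $\lambda_j/2$. Each contributes at least $1/3$ to $\mathcal N(\lambda_j)$. ∎

**Proof of Lemma 3.6.** Let $\|v\|_{L_q}=1$, and write $v=v_1+v_2$ with $v_2=v\mathbf 1_{\{|v|\le h\}}$. Then $\|v_1\|_{L_1}\le h^{1-q}$ and $\|v_2\|\le h^{1-q/2}$.

The operator $(T+t)^{-1/2}J_T^*$ has norm at most $\mathcal N_\infty(t)^{1/2}$ on $L_1$ and at most $1$ on $L_2$. The choice $h=\mathcal N_\infty(t)^{1/q}$ gives (3.3).

For (3.4), use the triangle inequality for $v_1$ and the variance of an i.i.d. average for $v_2$. The expectation is at most $\mathcal N_\infty(t)^{1/2}(2h^{1-q}+m^{-1/2}h^{1-q/2})$. Take $h=m^{1/q}$. ∎

**Proof of Lemma 3.7.** Put $h_t=(T+t)^{-1}J_T^*\mu$ and $\hat h_t=(\hat T+t)^{-1}S^*\bar\mu$, and let
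$$F=c_\gamma\int_{\lambda_N}^\infty t^{\gamma-1}h_t\,dt,\qquad g^0=P_0F.$$
By (3.3), $\|h_t\|\le Ct^{-\alpha\eta/2}$. Hence $\|f_*-F\|\le C\lambda_N^{\nu/2}$.

Since $z^{\gamma-1}=c_\gamma\int_0^\infty t^{\gamma-1}(z+t)^{-1}dt$, we can write
$$F-f^1=c_\gamma\int_{\lambda_N}^\infty t^{\gamma-1}(I-P_0)(h_t-\hat h_t)\,dt+\chi(\hat T)S^*\bar\mu,\tag{A.1}$$
where
$$\chi(z)=c_\gamma\mathbf 1_{[0,\lambda_N)}(z)\int_{\lambda_N}^\infty\frac{t^{\gamma-1}}{z+t}\,dt-c_\gamma\mathbf 1_{[\lambda_N,\lambda)}(z)\int_0^{\lambda_N}\frac{t^{\gamma-1}}{z+t}\,dt .$$

We have $|\chi(z)|\le C\lambda_N^\gamma/(z+\lambda_N)$. On $\Omega_T$, the empirical measure of $X_T$ has uniform effective dimension at most $2\mathcal N_\infty(\lambda_N)$ at $\lambda_N$. Applying (3.1), and then (3.3) for this measure, we obtain
$$\|\chi(\hat T)S^*\bar\mu\|\le C\lambda_N^\gamma\|(\hat T+\lambda_N)^{-1/2}S^*\bar\mu\|_{\mathcal H}\le C\lambda_N^{\nu/2}|\bar\mu|_p .$$
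Moreover, $\mathbb E|\bar\mu|_p\le1$.

We turn to the integral in (A.1). The identity $th_t=J_T^*(\mu-h_t)$ gives
$$h_t-\hat h_t=(\hat T+t)^{-1}\zeta_t,\qquad \zeta_t=J_T^*(\mu-h_t)-S^*(\bar\mu-\bar h_t).$$
Let $t\ge\lambda_N$ and $b=\min\{t,\lambda\}$. On $\Omega_T$, two applications of (3.1) give
$$\|(I-P_0)(h_t-\hat h_t)\|\le2\sup_{0\le z<\lambda}\frac{z+b}{z+t}\,\|(T+b)^{-1/2}\zeta_t\|_{\mathcal H}\le\frac{4b}t\|(T+b)^{-1/2}\zeta_t\|_{\mathcal H}.$$
Apply (3.4) to $\mu$ with $q=p$ and to $h_t$ with $q=2$. Since $t^{-\alpha}\le m$, we have $m^{-1/2}\|h_t\|\le Cm^{(\eta-1)/2}=Cm^{-1/p'}$. Therefore
$$\mathbb E\|(T+b)^{-1/2}\zeta_t\|_{\mathcal H}\le Cb^{-\alpha/2}m^{-1/p'}.$$
The integral in (A.1) thus contributes at most
$$Cm^{-1/p'}\Big(\int_{\lambda_N}^\lambda t^{\gamma-1-\alpha/2}\,dt+\lambda^{1-\alpha/2}\int_\lambda^\infty t^{\gamma-2}\,dt\Big)\le Cm^{-1/p'}\sum_{j=0}^N\lambda_j^{\gamma-\alpha/2}.\qquad∎$$

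**Proof of Lemma 3.8.** All expectations are conditional on the inputs. By (3.2), for $h\in P_N\mathcal H$ the variable $\langle\xi,h\rangle_{\mathcal H}$ is sub-Gaussian with variance proxy at most $4b_0\|h\|_{X_T}^2/n$.

Let $Z=\|\hat T^{-1/2}P_0\xi\|_{\mathcal H}$. Summing over an eigenbasis of $P_0\mathcal H$ gives $\mathbb EZ^2\le CD_0$. The spectral bands are orthogonal for $\|\cdot\|_{X_T}$, so
$$\langle\xi,g\rangle_{\mathcal H}\le Z\|g\|_{X_T}\le Z\|f\|_{X_T}.$$
By Markov's inequality, $Z^2\le CD_0/\delta$ except with probability $\delta/8$.

Let $\xi_{jl}\in\mathbb R^m$ have the coordinates $\langle\xi,\psi_{jl}(\hat T)K_{x'_i}\rangle_{\mathcal H}$. The $i$-th coordinate has variance proxy at most $4^{1-l}b_0\kappa_{ji}/n$, where
$$\kappa_{ji}=\langle K_{x'_i},\hat T^{-1}(P_j-P_{j-1})K_{x'_i}\rangle_{\mathcal H}.$$
By (3.1) and Lemma 3.5,
$$\max_i\kappa_{ji}\le4A\lambda_j^{-\alpha},\qquad \frac1m\sum_i\kappa_{ji}=\operatorname{rank}(P_j-P_{j-1})\le3A\lambda_j^{-a}.$$
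Since $s'\ge2$, the sub-Gaussian moment bound yields
$$\mathbb E|\xi_{jl}|_{s'}\le C2^{-l}\sqrt{s'}\Big(\frac1m\sum_i(\kappa_{ji}/n)^{s'/2}\Big)^{1/s'}\le C2^{-l}\sqrt{s'}\,\tau_j^{1-2/s'}D_j^{1/s'},$$
with $C$ depending only on $A,b_0$. The series $\sum_{j,l}j^{-2}2^{-l}$ converges. For large $C_1$, Markov's inequality therefore gives $|\xi_{jl}|_{s'}\le w_j/2$ for all $j,l$, except with probability $\delta/8$. Hölder's inequality then gives $2\langle\xi,\psi_{jl}(\hat T)S^*u_{jl}\rangle_{\mathcal H}\le w_j|u_{jl}|_s$. ∎

## B. Appendix. Proof of Proposition 4.1

We construct a comparison function of the form (2.2) that is close to $f^1$ and has a small penalty.

On $[\lambda_j,2\lambda_j)$ the binomial series gives
$$t^{\gamma-1}=\sum_{l\ge0}c_{jl}\psi_{jl}(t),\qquad c_{jl}=\Big(\frac{3\lambda_j}2\Big)^\gamma\binom\gamma l\Big(\frac23\Big)^l.$$
Here $|c_{jl}|\le\frac32\lambda_j^\gamma(2/3)^l$ and $|t\psi_{jl}(t)|\le2^{-l}$. Stopping at $l=\lceil\log m\rceil$ therefore leaves a remainder of at most $\lambda_j^\gamma/(mt)$.

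Let $\bar\mu^{(j)}$ retain the coordinates of $\bar\mu$ with $\lambda_j^\gamma|\bar\mu_i|>\tau_j$ and be zero elsewhere. Put
$$u^0_{jl}=c_{jl}\bar\mu^{(j)},\qquad f^0=g^0+\sum_{j,l}\psi_{jl}(\hat T)S^*u^0_{jl},\qquad V_j=\lambda_j^{\gamma p}\tau_j^{2-p}=\big(\lambda_j^\nu n^{-\eta}\big)^{p/2}.$$
Since $s\le p\le2$,
$$\lambda_j^{2\gamma}|\bar\mu-\bar\mu^{(j)}|_2^2\le V_j|\bar\mu|_p^p,\qquad \lambda_j^\gamma|\bar\mu^{(j)}|_s\le\tau_j^{1-2/s}\big(V_j|\bar\mu|_p^p\big)^{1/s}.\tag{B.1}$$

For any bounded $\chi$ we have $\|\chi(\hat T)S^*u\|_{X_T}\le\sup_t|t\chi(t)|\,|u|_2$. We apply this on each band, and use (B.1), the orthogonality of the bands and $|\bar\mu|_2\le\sqrt m\,|\bar\mu|_p$. This gives
$$\|f^0-f^1\|_{X_T}^2\le C\sum_{j=1}^N\Big(V_j|\bar\mu|_p^p+\frac{\lambda_j^{2\gamma}}m|\bar\mu|_p^2\Big)\le C\big(V_0|\bar\mu|_p^p+D_0|\bar\mu|_p^2\big).\tag{B.2}$$

In the penalty, the powers of $\tau_j$ from (3.5) and (B.1) cancel:
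$$\operatorname{pen}(u^0)\le\frac{C\sqrt{s'}}\delta\,|\bar\mu|_p^{p/s}\sum_{j=1}^Nj^2D_j^{1/s'}V_j^{1/s}.$$
We have $D_j=2^{ja}D_0$ and $V_j=2^{-j\nu p/2}V_0$. The condition on $s'$ gives $a/s'-\nu p/(2s)\le-\nu/4$. Hence
$$\operatorname{pen}(u^0)\le\frac{C\sqrt{s'}}\delta\,|\bar\mu|_p^{p/s}(D_0+V_0).\tag{B.3}$$

Denote the bracket in (4.1) by $\mathcal B$. The function $f^0$ does not depend on the labeled sample, so $\mathbb E\big[\|f^0-f_*\|_{X_S}^2\mid X_T\big]=\|f^0-f_*\|^2$. By Markov's inequality and Lemmas 3.4, 3.7 and 3.8, the following hold together with probability at least $1-\delta-1/n$: the event $\Omega$, the conclusion of Lemma 3.8, and
$$|\bar\mu|_p^p\le\frac4\delta,\qquad \|f^1-f_*\|^2\le\frac{C\mathcal B}{\delta^2},\qquad \|f^0-f_*\|_{X_S}^2\le\frac4\delta\|f^0-f_*\|^2.$$
On this event, (3.2), (B.2) and (B.3) give
$$\|f^0-f_*\|^2+\|f^0-f_*\|_{X_S}^2+\operatorname{pen}(u^0)\le C\sqrt{s'}\,\delta^{-3}\mathcal B.\tag{B.4}$$

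Let $\hat u$ be the coefficients of $\hat f$, and put $h=\hat f-f^0\in P_N\mathcal H$. Since $\hat f$ minimizes (2.3),
$$\|\hat f-f_*\|_{X_S}^2+\operatorname{pen}(\hat u)\le\|f^0-f_*\|_{X_S}^2+\operatorname{pen}(u^0)+2\langle\xi,h\rangle_{\mathcal H}.$$
Apply Lemma 3.8 to $h$ and use $\operatorname{pen}(\hat u-u^0)\le\operatorname{pen}(\hat u)+\operatorname{pen}(u^0)$. Together with (3.2) and the triangle inequality, this yields
$$\|h\|_{X_T}^2\le6\|h\|_{X_S}^2\le24\|f^0-f_*\|_{X_S}^2+24\operatorname{pen}(u^0)+C\sqrt{D_0/\delta}\,\|h\|_{X_T}.$$
By (B.4), $\|h\|_{X_T}^2\le C\sqrt{s'}\delta^{-3}\mathcal B$. Finally, $\|\hat f-f_*\|^2\le6\|h\|_{X_T}^2+2\|f^0-f_*\|^2$, which proves (4.1). ∎

## C. Appendix. Proof of Theorem 6.1 and Lemma 6.2

**Proof of Theorem 6.1.** We work on $\Omega$, intersected with the event that the centres satisfy (3.1) with $t_0=\lambda_N$. A function orthogonal to $P\mathcal H$ vanishes at the centres, so $\|J_T(I-P)\|^2\le\lambda_N$. Write
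$$\hat f_t=f_t+e_t+z_t,\qquad z_t=Q_t\xi,\qquad Q_t=P(t+P\tilde TP)^{-1}P.$$

*The noise.* We have $Q_t\tilde TQ_t\preceq Q_t\preceq(\tilde T+t)^{-1}$. Given the inputs, $z_t(x)$ is therefore sub-Gaussian with variance proxy at most $2b_0At^{-\alpha}/n$ for every $x$. For large $C_2$ it follows that
$$\mathbb E\|z_1\|+\sum_{j=1}^N\mathbb E\big\|(|z_{\lambda_j}-z_{\lambda_{j-1}}|-\theta_j)_+\big\|\le Cn^{-1/2}.$$

*The terms $e_t$.* Let $t\ge\lambda_N$, $\|h\|_t^2=\|h\|^2+t\|h\|_{\mathcal H}^2$, and $G_t=(\tilde T+t)^{-1}\frac1n\sum_i\beta(x_i)f_*(x_i)K_{x_i}$. The function $f_t+e_t$ is the best approximation to $G_t$ from $P\mathcal H$ in the norm induced by $\tilde T+t$. By (3.1),
$$\|e_t\|\le C\big(\|G_t-f_t\|_t+\|(I-P)f_t\|_t\big).$$
Since $tf_t=J_T^*r_t$, we have $\|(I-P)f_t\|_t^2\le2t\|(I-P)f_t\|_{\mathcal H}^2\le2(\lambda_N/t)\|r_t\|^2$. The same identity gives
$$G_t-f_t=(\tilde T+t)^{-1}\Big(\frac1n\sum_i\beta(x_i)r_t(x_i)K_{x_i}-J_T^*r_t\Big).$$
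The bracket is a centred i.i.d. average. After multiplication by $(T+t)^{-1/2}$, its second moment is at most $b_0At^{-\alpha}\|r_t\|^2/n$. Both $\lambda_N/t$ and $t^{-\alpha}/n$ are at most $(\lambda_N/t)^\alpha$. Hence the expectation of $\|e_t\|$ over our event is at most $C(\lambda_N/t)^{\alpha/2}\|r_t\|$.

*Thresholding.* For real $\Delta,e,z$,
$$|\operatorname{soft}_\theta(\Delta+e+z)-\Delta|\le\min\{|\Delta|,2\theta\}+|e|+(|z|-\theta)_+ .$$
This is immediate for $e=0$ and $|z|\le\theta$, and the general case follows because $\operatorname{soft}_\theta$ is 1-Lipschitz. Apply it to each term of
$$f_*=f_1+\sum_{j=1}^N(r_{\lambda_{j-1}}-r_{\lambda_j})+r_{\lambda_N}.$$
Summation and Markov's inequality give (6.1). ∎

**Proof of Lemma 6.2.** Regard $K$ as a kernel on $\mathbb R$. It is $1$ plus the covariance of fractional Brownian motion with Hurst index $1/4$. Its RKHS consists of the continuous functions with finite norm $\|g\|_{\mathcal H}^2=g(0)^2+\mathcal E(g,g)$, where (see [21])
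$$\mathcal E(g,h)=c\iint\frac{(g(x)-g(y))(h(x)-h(y))}{|x-y|^{5/2}}\,dx\,dy .$$
The function $f_t$ is the unique minimizer of $\|g-f_*\|^2+t\|g\|_{\mathcal H}^2$. Truncation at $\pm M$, where $M=\sup|f_*|$, increases neither term. Hence $|f_t|\le M$ on $\mathbb R$.

Fix $x\in[0,1]$ with $d=d(x)>0$. Let $\phi$ be a smooth function with values in $[0,1]$, supported in $(x-d,x+d)$, with $\phi(x)=1$, $|\phi'|\le C/d$ and $|\phi''|\le C/d^2$. Put $W=\phi f_*+(1-\phi)M$. Then $W\ge f_*$ on $[0,1]$, $W(x)=f_*(x)$, $|W|\le M$ and $|W''|\le Cd^{-2}$.

The second differences of $W$ with step $h$ are at most $C\min\{1,h^2/d^2\}$. Integrating against $|h|^{-5/2}$ gives a constant $C'$ such that $|\mathcal E(W,v)|\le C'd^{-3/2}\int|v|$ for compactly supported $v\in\mathcal H$.

Let $U=f_t-W-C'td^{-3/2}$. Its positive part $U_+$ belongs to $\mathcal H$ and vanishes outside the support of $\phi$. Testing the optimality condition for $f_t$ with $U_+$ gives
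$$0=t\,\mathcal E(U,U_+)+t\,\mathcal E(W,U_+)+\int_0^1\big(U+W-f_*+C'td^{-3/2}\big)U_+\ \ge\ \int_0^1U_+^2,$$
because $\mathcal E(U,U_+)\ge0$. By continuity $U(x)\le0$, that is, $f_t(x)-f_*(x)\le C'td^{-3/2}$. The same argument for $-f_*$ gives the opposite bound. ∎
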